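# Certifying Optimal Prescriptive Trees: A Tight Trade-off Between Formulation Size and Branch-and-Bound Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how efficiently mixed-integer optimization (MIO) can prove that a prescriptive tree of depth $d$ on $F$ binary features is optimal. Recursion does so with $O((2F)^d)$ subproblems, and much research has sought a compact MIO formulation that is comparably effective. We show that none exists when the constraints are independent of the outcomes and the solver branches on variables. For fixed $d>r\ge3$, the best formulation with between $F^r$ and $F^{r+1}$ inequalities (up to logarithmic factors) needs $\Theta(F^{2^{d-r}-1})$ nodes when the solver branches on the splits of the tree. Each factor of $F$ in size thus removes exactly one level from an exhaustive enumeration of trees. With arbitrary auxiliary binary variables, the number of nodes remains doubly exponential in $d-r-O(\log r)$. The lower bounds use no complexity assumption, allow a positive optimality gap, and hold with high probability on i.i.d. observational data. We also show that branching on outcome-dependent disjunctions recovers the singly exponential bound.

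## 1. Introduction

A prescriptive tree assigns a treatment to an individual after a few tests on their covariates. Jo et al. (2021) learn such trees from observational data with a flow-based MIO formulation. It has one feasible region, built from the covariates, and three interchangeable objectives: inverse propensity weighting (IPW), the direct method (DM), and doubly robust estimation (DR). The formulation is compact, accepts side constraints, and yields a proof of optimality.

That proof is expensive. On their warfarin data, the DR formulation takes about 285 seconds at depth two, against about 2 seconds for the recursive method of Zhou et al. (2023). At depth three it does not finish in four hours. The usual response is to look for a stronger formulation. We ask what the best possible formulation of a given size can achieve.

### 1.1. Problem Statement

We observe covariates $X_i\in\{-1,1\}^F$, treatments $K_i\in\mathcal K$, and outcomes $Y_i$, for $i=1,\dots,N$. Consider the perfect binary tree with branching nodes at levels $1,\dots,d$ and terminal nodes below them. A tree $\pi\in\Pi_d$ places a feature at each branching node and a treatment at each terminal node. Features may repeat, so $\Pi_d$ represents all policies of depth at most $d$. The IPW, DM, and DR objectives have the form
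$$\hat Q(\pi)=\frac1N\sum_{i=1}^N g_{i,\pi(X_i)},$$
where the scores $g_{ik}$ depend on the outcomes.

**Definition 1.** A *formulation of size $M$* consists of a polyhedron with $M$ inequalities, a set of variables declared binary, and a feasible point $u_\pi$ for each $\pi\in\Pi_d$. These may depend on $(X_i,K_i)_{i\le N}$ but not on the outcomes. For each objective $\hat Q$, there must be an affine function that equals $\hat Q(\pi)$ at every $u_\pi$ and has mixed-integer maximum $\max_\pi\hat Q(\pi)$.

Bounds on binary variables count toward $M$. Equations and continuous variables are free, and the formulation need not be efficiently constructible. A solver *branches on splits* if its branching variables are the indicators $b_{\nu j}$ that node $\nu$ tests feature $j$, or the indicators that a terminal node assigns a treatment. Early-stopping variables, which vanish on $\Pi_d$, may also be used. We seek the smallest search tree attainable with size $M$, where the search tree may depend on the outcomes in any way.

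### 1.2. Background on Branch-and-Bound

Branch-and-bound proves $\hat Q\le U$ by exhibiting a search tree in which the linear relaxation at every leaf is infeasible or has value at most $U$. We reserve the word *leaf* for search trees. Our lower bounds apply to the following more general object.

**Definition 2.** A *pool of size $M$* consists of functions $s_1,\dots,s_M:\Pi_d\to\mathbb R_+$ and at most $M$ *tests* $\Pi_d\to\{0,1\}$. Put $s_0\equiv1$. A *certificate* of $\hat Q\le U$ is a binary search tree that routes each $\pi$ by tests from the pool. At each leaf it has multipliers $\lambda_p\ge0$ with
$$U-\hat Q(\pi)=\sum_{p=0}^M\lambda_ps_p(\pi)\quad\text{for all }\pi\text{ reaching that leaf.}$$

**Lemma 1.** *A formulation of size $M$ determines a pool of size $M$ for which every branch-and-bound proof is a certificate with the same search tree.*

Bounds on certificates therefore cover all variable selection rules, node orders, and primal heuristics.

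### 1.3. Related Works

**1.3.1. Optimal Trees.** MIO formulations for trees include those of Bertsimas and Dunn (2017), Kallus (2017), and Aghaei et al. (2021), the last of which Jo et al. (2021) adapt. Van der Linden et al. (2023) develop dynamic programming for many objectives, including prescriptive ones. Tu and Fan (2026) give an exact linear program for classification trees with $O(2^dF^d)$ variables, in the tradition of Martin et al. (1990). It corresponds to the endpoint $r=d$ of our trade-off.

**1.3.2. Lower Bounds for Branch-and-Bound.** Superpolynomial bounds are known for particular formulations, some even under general disjunctions (Basu et al. 2020, Dey et al. 2021a, Gläser and Pfetsch 2023). Dey and Shah (2021) obtain one for lot-sizing, which dynamic programming solves efficiently. Such bounds need not survive reformulation, since added variables can shrink a search tree exponentially (Dey et al. 2021b).

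**1.3.3. Lower Bounds for All Formulations.** Extension complexity treats the case of no branching (Yannakakis 1991, Fiorini et al. 2015, Chan et al. 2016, Pelleriti and Pokutta 2026). Cevallos et al. (2018) and Schade et al. (2023) bound the number of integer variables in small MIO formulations, in essentially the model of Definition 1. They do not bound search trees chosen after the objective is known. We are not aware of an earlier matching trade-off between formulation size and search-tree size, or of a doubly exponential bound for all compact formulations of optimal trees.

### 1.4. Contributions

*(a)* For branching on splits, we determine the optimal number of nodes up to a constant factor. It is the number of ways to choose the splits in the top $d-r$ levels (Proposition 1, Theorem 1, and Corollary 1).

*(b)* For arbitrary binary variables, we prove a lower bound that matches up to a factor $O(r^5)$ in the exponent (Theorem 2). At logarithmic depth, polynomial-size formulations then need $\exp(F^{\Omega(1)})$ nodes on problems that recursion solves in quasi-polynomial time (Corollary 2).

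*(c)* We show that outcome independence is needed. The flow formulation has a proof with $(2F)^d+1$ leaves if one may branch on the values of subtrees (Proposition 2).

Section 2 gives the upper bounds and Section 3 the lower bounds. The Electronic Companion contains the proofs. Logarithms are to base two.

## 2. Existing Approaches and Upper Bounds

### 2.1. Recursion

A *history* $\sigma$ is a sequence of pairs $(j,a)$, each stating that feature $j$ has value $a$. We write $X_i\models\sigma$ if $X_i$ satisfies all of them. The best total score below $\sigma$ is $W(\sigma)=\max_k\sum_{i:X_i\models\sigma}g_{ik}$ when $|\sigma|=d$, and otherwise
$$W(\sigma)=\max_j\big[W(\sigma(j,-1))+W(\sigma(j,+1))\big].\tag{1}$$
This computes the optimum from $O((2F)^d)$ subproblems.

### 2.2. The Flow Formulation and Its Strengthening

We use flow constraints on the top $d-r$ levels and the linear description of (1) on the others. Let $\mathcal R$ be the set of nodes at level $d-r+1$, and let $\nu^a$ be the child of $\nu$ for answer $a$. An *option* $o$ at a history $\sigma$ is a feature if $|\sigma|<r$ and a treatment if $|\sigma|=r$. With $b$ binary and $z,q\ge0$, consider
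$$
\begin{aligned}
\text{maximize}\quad&\frac1N\sum_i\sum_{\nu\in\mathcal R}\sum_k g_{ik}z_{i\nu k}\\
\text{subject to}\quad&z_{i,\mathrm{root}}=1,\\
&\sum_jb_{\nu j}=1,\quad z_{i\nu}=z_{i\nu^{-}}+z_{i\nu^{+}},\quad z_{i\nu^a}\le\sum_{j:X_{ij}=a}b_{\nu j}&&\nu\text{ above }\mathcal R,\\
&\sum_oq_{\nu,\emptyset,o}=1,\quad\sum_oq_{\nu,\sigma(j,a),o}=q_{\nu,\sigma,j}\ \ (|\sigma|<r)&&\nu\in\mathcal R,\\
&\sum_kz_{i\nu k}=z_{i\nu},\quad z_{i\nu k}\le\sum_{|\sigma|=r,\ X_i\models\sigma}q_{\nu,\sigma,k}&&\nu\in\mathcal R.
\end{aligned}\tag{2}
$$
Unspecified indices range over all their values. For $r=0$, this is the formulation of Jo et al. (2021) restricted to perfect trees.

### 2.3. Analysis of the Formulations

**Proposition 1.** *For $1\le r\le d$, formulation (2) has size $O(|\mathcal K|2^d(F^r+N))$. For all scores, branching on splits solves it with at most $F^{2^{d-r}-1}$ leaves.*

**Proposition 2.** *Let $r=0$ and let the scores be integers. Let $T_\nu=\sum g_{ik}z_{i\nu'k}$, summed over $i$, $k$, and terminal nodes $\nu'$ in the subtree of $\nu$. If disjunctions "$T_\nu\le t$ or $T_\nu\ge t+1$" with $t\in\mathbb Z$ are also allowed, then (2) has an optimality proof with at most $(2F)^d+1$ leaves.*

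Proposition 1 simply enumerates the top of the tree. We now show that no formulation of comparable size does better.

## 3. Lower Bounds for All Formulations

### 3.1. A Family of Observational Studies

Fix $1\le r<d$, and put $n=r+1$ and $L=\lfloor F/2^d\rfloor$. Give each branching node $\nu$ its own block $\mathcal F_\nu$ of $L$ features. Let $\ell(j)$ be the level of the node that owns feature $j$, with $\ell(j)=1$ for leftover features.

**Covariates and treatments.** Let $Z_1,\dots,Z_d$ be uniform signs and $\xi_1,\dots,\xi_F$ be signs with mean $1/2$, all independent. Feature $j$ equals $Z_{\ell(j)}\xi_j$, a noisy measurement of one latent trait. The treatment $K\in\{0,1\}$ is drawn from any fixed logging policy with $\mu(k,X)\ge\mu_0>0$. Conditional exchangeability and positivity thus hold.

**Chains.** A *chain* $C$ consists of a node $h(C)$ at level $d$, its *host*, and a set of $n$ nodes on the path from the root to $h(C)$, endpoints included. We write $\nu\in C$ for membership in that set. We use two families $\mathcal C$ of chains.

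- *Design A* contains all chains.
- *Design B* contains $R=2^{d-n}$ disjoint chains. Each is the leftmost path from a node at level $d-n+1$ down to its host.

Let $\Delta$ be the largest number of chains in $\mathcal C$ sharing a host.

**Outcomes.** A *marking* $\omega$ has one bit $\omega_{j,C}$ for each $C\in\mathcal C$, $\nu\in C$, and $j\in\mathcal F_\nu$. Let $H_\omega$ be the multilinear polynomial that agrees on $\{0,1\}^F$ with
$$1-\frac1{n^2\Delta}\sum_{C\in\mathcal C}\Big(\sum_{j\in\mathcal F_{h(C)}}v_j\Big)\Big(\sum_{\nu\in C}\sum_{j\in\mathcal F_\nu}\omega_{j,C}v_j-1\Big)^2.\tag{3}$$
With $\psi_j=(2\xi_j-1)/3$, the potential outcomes are
$$Y(1)=-Y(0)=2^dZ_1\cdots Z_d\,H_\omega(\psi).$$
Write $Q_\omega(\pi)=\mathbb E[Y(\pi(X))]$. Assigning treatment by a fair coin has value zero.

For $f\in\prod_\nu\mathcal F_\nu$, the *canonical tree* $\pi_f$ tests $f_\nu$ at node $\nu$ and treats when the product of the $d$ answers is $+1$.

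**Lemma 2.** *Every $\pi\in\Pi_d$ has $Q_\omega(\pi)\le1$. With $\gamma=2^{1-d}/(n^2\Delta)$,*
$$Q_\omega(\pi_f)=1-\gamma\Lambda_\omega(f),\qquad\Lambda_\omega(f)=\sum_{C\in\mathcal C}\Big(\sum_{\nu\in C}\omega_{f_\nu,C}-1\Big)^2.$$

Given a pool, call $\omega$ *$(S,\eta)$-easy* if some function $\hat Q$ with $\max_\pi|\hat Q(\pi)-Q_\omega(\pi)|\le\eta$ has a certificate of $\hat Q\le\max\hat Q+\eta$ with at most $S$ leaves.

### 3.2. Branching on Splits

**Theorem 1.** *Fix $1\le r<d$ and use Design A. There are $c,\eta>0$, depending only on $d$ and $r$, such that the following holds for all large $F$. For every pool of size $M\le c(F/\log F)^{r+1}$ whose tests branch on splits, at most a fraction $2^{-cF}$ of the markings are $(S,\eta)$-easy, where*
$$S=c\,F^{2^{d-r}-1}.$$

Fixing one split costs the solver a factor of order $F$. Until $2^{d-r}-1$ splits are fixed, some path has $r+1$ free splits. We show that the pool is too small to close the gap on such a path.

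### 3.3. Branching on Arbitrary Binary Variables

An auxiliary variable may be any function of the whole tree, so the next result needs a different argument.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $1\le r<d$ and $F\ge2^{C_0rd}$, and use Design B. For every pool of size $M\le F^{r+1/2}$, at most a fraction $2^{-F^{1/(10r+10)}}$ of the markings are $(S,\eta)$-easy, where*
$$S=F^{\,2^{d-r}/(16000(r+1)^5)},\qquad\eta=\frac{2^{-r}}{120(r+1)^3}.$$

Here the permitted gap $\eta$ depends on neither $d$ nor $F$.

### 3.4. Analysis of IPW, DM, and DR

The theorems apply to every estimator with uniform error at most $\eta$. Polynomially many observations achieve this.

**Lemma 3.** *Let $\hat Q$ be the IPW, DM, or DR estimator built from the true propensities and outcome regressions. There is an absolute $C_1$ such that, if $\eta\le1$ and $N\ge C_18^dF^3\log F/(\mu_0\eta^2)$, then for every $\omega$ we have $\max_\pi|\hat Q(\pi)-Q_\omega(\pi)|\le\eta$ with probability at least $1-1/F$.*

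In the corollaries, $\mu_0$ is fixed, $\omega$ is uniform, the data are i.i.d. given $\omega$, and $\hat Q$ is as in Lemma 3.

**Corollary 1.** *Fix $3\le r<d$ and use Design A. For suitable constants, let $N=\lceil C_2F^3\log F\rceil$ and*
$$C_3(F^r+N)\le M\le c(F/\log F)^{r+1}.$$
*Under branching on splits, some formulation of size at most $M$ always needs at most $F^{2^{d-r}-1}$ leaves. Every formulation of size at most $M$ needs $\Omega(F^{2^{d-r}-1})$ leaves to reach gap $\eta$, with probability at least $1-2/F$.*

For example, depth eight gives the following trade-off.

| Inequalities | $F^{3}\log F$ | $F^4$ | $F^5$ | $F^6$ | $F^7$ | $F^8$ |
|---|---|---|---|---|---|---|
| Optimal order of leaves | $F^{31}$ | $F^{15}$ | $F^7$ | $F^3$ | $F$ | $1$ |

The formulation of Jo et al. (2021) is subject to the lower bound in the first column.

**Corollary 2.** *Fix $r\ge4$, use Design B, and let $d=\lfloor\log F/(C_0r)\rfloor$ and $N=F^4$. Every formulation of size at most $F^{r+1/2}$ needs $\exp(F^{\Omega(1)})$ leaves to reach the constant gap $\eta$, with probability $1-o(1)$. Recursion solves the same problem in time $F^{O(\log F)}$.*

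### 3.5. Extensions

**Cuts and other disjunctions.** Cuts drawn from an outcome-independent list are covered by counting the list in $M$. They may be only locally valid: put the positive part of each slack in the pool. Cuts implied by the pool's inequalities, such as Benders cuts from a compact extended formulation, cost nothing. Theorem 2 likewise covers a fixed list of general disjunctions, each contributing one test and two slacks.

**Choosing the formulation after seeing the outcomes.** By a union bound, Theorem 1 holds with exceptional fraction $2^{-cF/2}$ if the outcomes are used to select among $2^{cF/2}$ formulations. Tuning a few parameters to bounded precision therefore does not help.

**Budget and fairness constraints.** The proofs use only the canonical trees and the bound $Q_\omega\le1$. They remain valid under any side constraints that the canonical trees satisfy.

## 4. Summary

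We determined how formulation size trades against search effort for optimal prescriptive trees. Under branching on splits, the best strategy is to convexify as many bottom levels as the size allows and enumerate the rest. Auxiliary binary variables cannot remove the doubly exponential dependence on depth. Outcome-dependent disjunctions can, which makes them a natural target for solver design.

The results are asymptotic in $F$ and do not predict running times on a given dataset. They do not cover outcome-dependent cuts, dominance reductions, precomputed optimal subtrees, or conic relaxations. Whether the exact exponent of Theorem 1 holds for arbitrary binary variables remains open.

---

# Electronic Companion

## EC.1. Certificates and Upper Bounds

**Proof of Lemma 1.** Let $s_p(\pi)$ be the slack of $u_\pi$ in inequality $p$, and let the tests be the binary coordinates of $u_\pi$. There are at most $M$ tests because variable bounds are counted. If some $\pi$ reaches a leaf, the relaxation there is feasible with value at most $U$. By linear programming duality, $U$ minus the objective is a nonnegative combination of $1$ and the slacks, plus multiples of the equations and variable fixings. These last terms vanish at every $u_\pi$ that reaches the leaf. ∎

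**Proof of Proposition 1.** Each of the $2^{d-r}$ nodes in $\mathcal R$ has at most $(|\mathcal K|+1)(2F)^r$ variables $q$. The other variables contribute $O(2^d(F+|\mathcal K|N))$ inequalities. Each tree gives a feasible 0–1 point with the correct value.

Take any feasible point with $b$ integral. Then $z_{i\nu}$ indicates whether $i$ reaches $\nu$. For each $\nu\in\mathcal R$ and history $\sigma$, independently draw an option with probability proportional to $q_{\nu,\sigma,o}$, choosing arbitrarily if these are all zero. This defines a random subtree at $\nu$. By induction on $|\sigma|$, the probability that $\sigma$ is a path of this subtree and is followed by $o$ equals $q_{\nu,\sigma,o}$.

The upper bound on $z_{i\nu k}$ is therefore the probability that the subtree assigns $k$ to $X_i$. These bounds sum to one over $k$, so they are tight when $z_{i\nu}=1$. The objective is thus an average of tree values, and is at most $\max\hat Q$.

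Branching successively on $b_{\nu1},\dots,b_{\nu,F-1}$ fixes the split at $\nu$ in $F$ cases. Doing so at each of the $2^{d-r}-1$ top nodes proves the claim. ∎

**Proof of Proposition 2.** Suppose the splits above $\nu$ are fixed, with history $\sigma$. We claim that $T_\nu\ge W(\sigma)+1$ can be refuted with $(2F)^{d-|\sigma|}$ leaves.

At a terminal node, the argument above gives $T_\nu\le W(\sigma)$ throughout the relaxation, so one leaf suffices. Otherwise, branch into the $F$ choices of split $j$ at $\nu$. In each case, branch on whether $T_{\nu^-}\ge W(\sigma(j,-1))+1$. If so, apply induction at $\nu^-$. If not, (1) and $T_\nu=T_{\nu^-}+T_{\nu^+}$ imply $T_{\nu^+}\ge W(\sigma(j,+1))+1$, and we apply induction at $\nu^+$. This proves the claim.

An initial branch on whether $T_{\mathrm{root}}\le W(\emptyset)$ adds one leaf and completes the proof. ∎

## EC.2. Values and Sampling

**Proof of Lemma 2.** Consider a terminal node whose path tests the feature set $P$, and let $\mathcal E$ be the event of reaching it. If $P$ contains no feature of some level $\ell$, then averaging over $Z_\ell$ gives $\mathbb E[\mathbb 1_{\mathcal E}Y(1)]=0$.

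Otherwise, $P$ has exactly one feature per level. Let $\chi$ be the product of the answers on the path. Given $\xi$, the event $\mathcal E$ has probability $2^{-d}$, and on it $Z_1\cdots Z_d=\chi\prod_{j\in P}\xi_j$. Since $\mathbb E\psi_j=0$ and $\mathbb E[\xi_j\psi_j]=\mathbb E\xi_j=1/2$, we have
$$\mathbb E\Big[\prod_{j\in P}\xi_j\prod_{j\in T}\psi_j\Big]=2^{-d}\,\mathbb 1[T\subseteq P].$$
Multilinearity yields $\mathbb E[\mathbb 1_{\mathcal E}Y(1)]=\chi2^{-d}H_\omega(\mathbb 1_P)$.

At $v=\mathbb 1_P$, the first factor in (3) is 0 or 1, and is nonzero for at most $\Delta$ chains. The second is at most $n^2$. Hence $0\le H_\omega(\mathbb 1_P)\le1$, and each terminal node contributes at most $2^{-d}$ to $Q_\omega$.

In a canonical tree, each terminal node contributes exactly $2^{-d}H_\omega(\mathbb 1_P)$. The term of chain $C$ appears at the two terminal children of its host, which gives the formula. ∎

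**Proof of Lemma 3.** A nonconstant monomial of $H_\omega$ has degree at most three. It arises from at most $3\Delta$ chains, since one of its variables must lie in the host's block. Each chain contributes at most $11/(n^2\Delta)$ to its coefficient in absolute value. So $H_\omega$ has at most $F^3$ coefficients, each bounded by 9. As the $\psi_j$ are independent, centered, and bounded by one, $|H_\omega(\psi)|\le9F^3$ and $\mathbb EH_\omega(\psi)^2\le81F^3$.

For each $\pi$, the estimator is an average of i.i.d. terms with mean $Q_\omega(\pi)$, magnitude $O(2^dF^3/\mu_0)$, and second moment $O(4^dF^3/\mu_0)$. For the regression terms, the last bound uses Jensen's inequality. By Bernstein's inequality, the error exceeds $\eta$ with probability at most $2\exp(-\Omega(N\mu_0\eta^2/(4^dF^3)))$. Take a union bound over at most $(2F)^{2^d}$ trees. ∎

**Proof of Corollaries 1 and 2.** The covariates and treatments, and hence the pool, are independent of $\omega$. A short branch-and-bound proof implies, by Lemma 1, that $\omega$ is easy or that the estimate in Lemma 3 fails. Theorems 1 and 2 bound the probability of the former. The upper bounds are Proposition 1 and recursion (1). ∎

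## EC.3. A Lower Bound on Nonnegative Factorizations

This section uses established techniques. Lemmas EC.1 and EC.2 are versions of the density-restoring and uniformity lemmas of Göös et al. (2016, 2017). Lemma EC.3 is a corruption argument in the style of Razborov (1992). The squares in $\Lambda_\omega$ are the slacks used by Fiorini et al. (2015).

Let $V$ be a set of $m$ coordinates, and let $\mathcal F_v$, $v\in V$, be disjoint subsets of a finite set $E$. For $f\in\prod_v\mathcal F_v$ and $\omega\in\{0,1\}^E$, put $\omega_f=(\omega_{f_v})_{v\in V}$. Below, $A\subseteq\prod_v\mathcal F_v$ and $B\subseteq\{0,1\}^E$ are nonempty, and probabilities are uniform on the indicated set. The *density* of $B$ is $|B|/2^{|E|}$. The set $A$ is *$\rho$-spread* if $\mathbb P_A(f_I=a)\le\rho^{-|I|}$ for all $I\subseteq V$ and all $a$.

**Lemma EC.1.** *For every $A$ and $\rho>0$, there are $I$ and $a$ such that $\mathbb P_A(f_I=a)\ge\rho^{-|I|}$ and $\{f\in A:f_I=a\}$ is $\rho$-spread on $V\setminus I$.*

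*Proof.* The empty set satisfies the inequality. Choose an inclusion-maximal $I$ that satisfies it for some $a$. If spreadness failed on a set $J$, then $I\cup J$ would satisfy it too. ∎

**Lemma EC.2.** *Let $t\ge1$ and $\rho\ge25m^2t$. If $A$ is $\rho$-spread and $B$ has density at least $2^{-t}$, then every $z\in\{0,1\}^V$ satisfies*
$$\tfrac12\le2^m\,\mathbb P_{A\times B}(\omega_f=z)\le\tfrac32.$$

*Proof.* For nonempty $I\subseteq V$, let $p_I(\omega)=\mathbb E_{f\in A}\prod_{v\in I}(-1)^{\omega_{f_v}}$. This polynomial has degree $|I|$, and its Fourier coefficients are the numbers $\mathbb P_A(f_I=a)$. Hence $\|p_I\|_2^2\le\rho^{-|I|}$.

The hypercontractive inequality states that $\|p\|_q\le(q-1)^{\deg(p)/2}\|p\|_2$ on the uniform cube for $q\ge2$ (O'Donnell 2014, Theorem 9.21). Taking $q=t+1$ gives
$$|\mathbb E_Bp_I|\le2^{t/q}\|p_I\|_q\le2(t/\rho)^{|I|/2}\le2(5m)^{-|I|}.$$
By Fourier inversion, $|2^m\mathbb P(\omega_f=z)-1|\le\sum_{I\ne\emptyset}|\mathbb E_Bp_I|\le2(e^{1/5}-1)<1/2$. ∎

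**Lemma EC.3.** *Partition $V\neq\emptyset$ into $V_1,\dots,V_n$, and put $z^0=0$ and $z^i=\mathbb 1_{V_i}$. Let $A$ be $\rho_1$-spread and let $B$ have density at least $2^{-t}$, with $t\ge0$. Let $G:A\times B\to[0,\Gamma]$ be a sum of $M'$ terms $s_p(f)\lambda_p(\omega)$ with nonnegative factors. Let $\alpha,\beta\ge0$, and suppose that*

- *$G\ge\alpha$ whenever $\omega_f=z^0$;*
- *$G\le\beta$ whenever $\omega_f\in\{z^1,\dots,z^n\}$.*

*For $0<\delta<1$, put $\rho=25m^2(t+m+\log(M'/\delta))$. If $(\rho_1/(2\rho))^n>M'/\delta$, then*
$$\alpha\le9n\beta+8\delta\Gamma.$$

*Proof.* Put $\epsilon=\delta/M'$, and note that $\rho_1>2\rho$. By Lemma EC.2 and Markov's inequality, the set
$$A^*=\{f\in A:2^m\,\mathbb P_B(\omega_f=0)\le3\}$$
contains at least half of $A$. It is therefore $(\rho_1/2)$-spread. For $0\le i\le n$, define the measure
$$P_i(\mathcal W)=2^m\,\mathbb P_{A^*\times B}\big((f,\omega)\in\mathcal W,\ \omega_f=z^i\big).$$
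By Lemma EC.2, each $P_i$ has total mass in $[1/2,3/2]$. We claim that, for all $A'\subseteq A^*$ and $B'\subseteq B$,
$$P_0(A'\times B')\le3\sum_{i=1}^nP_i(A'\times B')+4\epsilon.\tag{EC.1}$$

Partition $A'$ as follows. While the remainder $A''$ has size at least $\epsilon|A^*|$, apply Lemma EC.1 to it with parameter $\rho$, and remove the resulting piece $D=\{f\in A'':f_J=a\}$. For each piece,
$$\rho^{-|J|}\le\mathbb P_{A''}(f_J=a)\le(\rho_1/2)^{-|J|}/\epsilon,$$
so $|J|<n$. By the definition of $A^*$, the final remainder contributes at most $3\epsilon$ to the left side of (EC.1).

For a piece $D$, let $B_D=\{\omega\in B':\omega_{a_v}=0\text{ for all }v\in J\}$. Then $P_0(D\times B')=P_0(D\times B_D)$. If $|B_D|<\epsilon2^{-m}|B|$, this is at most $\epsilon|D|/|A^*|$, so such pieces contribute at most $\epsilon$ in total.

Otherwise, $B_D$ has density at least $\epsilon2^{-t-m}$. Since $|J|<n$, some $V_i$ misses $J$, and both $z^0$ and $z^i$ vanish on $J$. Lemma EC.2 on $V\setminus J$ gives $P_0(D\times B_D)\le3P_i(D\times B_D)$. Summing over pieces proves (EC.1).

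Discard terms whose $s_p$ vanishes on $A^*$, and rescale the others so that $\max_{A^*}s_p=1$. Then $\lambda_p\le\Gamma$, and
$$s_p(f)\lambda_p(\omega)=\int_0^1\!\!\int_0^\Gamma\mathbb 1[s_p(f)>x]\,\mathbb 1[\lambda_p(\omega)>y]\,dy\,dx.$$
Integrating (EC.1) and summing over $p$, we obtain
$$\frac\alpha2\le\int G\,dP_0\le3\sum_{i=1}^n\int G\,dP_i+4\delta\Gamma\le\frac92n\beta+4\delta\Gamma.\qquad∎$$

**Application to certificates.** For each easy $\omega$, fix a witnessing function $\hat Q_\omega$ and certificate. Define $G(f,\omega)=(1+2\eta-\hat Q_\omega(\pi_f))/\gamma$. By Lemma 2,
$$\Lambda_\omega(f)\le G(f,\omega)\le\Lambda_\omega(f)+3\eta/\gamma.\tag{EC.2}$$
The certified bound is at most $1+2\eta$, so increasing $\lambda_0$ gives the following property.

> (∗) Suppose that, for each $\omega\in B$, all $\pi_f$ with $f\in A$ reach a single leaf of the certificate of $\omega$. Then $G$ is a sum of $M+1$ products of nonnegative factors on $A\times B$.

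Each theorem is proved by finding such $A$ and $B$ that contradict Lemma EC.3.

## EC.4. Proof of Theorem 1

Let $q=|\mathcal C|$, $L'=\lfloor L/2^{q+2}\rfloor$, $k=2^{d-r}-1$, and $\eta=\gamma/(60n)$. Let $\mathsf h$ denote binary entropy, and fix $0<\theta<1/2$ with $\theta+n\mathsf h(\theta)\le2^{-q}/100$. Put $\Phi=\lfloor\theta L\rfloor$, so that $\Phi\le L'$. Take $c$ small enough that $S<\Phi^k$.

The *type* of $j\in\mathcal F_\nu$ is the vector $(\omega_{j,C})_{C\ni\nu}$. Call $\omega$ *balanced* if, in each block, each possible type occurs at least $2L'$ times. The expected counts are at least $4L'$, so by Chernoff's bound only a fraction $2^{-\Omega(F)}$ of markings are unbalanced. It suffices to derive a contradiction from the assumption that the balanced easy markings have density at least $2^{-\theta L}$.

**Step 1: A leaf with few fixed splits.** Fix a balanced easy $\omega$. We walk down its certificate, using a variant of the Prover–Delayer method (Beyersdorff et al. 2010).

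Each branching node $\nu$ starts *free*, with an empty set $D_\nu$ of rejected features, and may later be *fixed* to a feature. When a node $\nu$ is fixed to $j$, every chain $C\ni\nu$ that had no fixed node receives a *commitment*. This is a standard unit vector $\zeta^C\in\{0,1\}^C$ with $\zeta^C_\nu=\omega_{j,C}$, chosen by a deterministic rule. One exists because $n\ge2$. A feature $j\in\mathcal F_\nu$ is *admissible* if $\omega_{j,C}=\zeta^C_\nu$ for all committed $C\ni\nu$. The admissible set only shrinks during the walk.

Draw independent uniform numbers $\tau_\nu\in\{1,\dots,\Phi\}$. A test that is constant on canonical trees is answered by that constant. Every other test is some $b_{\nu j}$ with $j\in\mathcal F_\nu$, and is answered as follows.

1. If $\nu$ is fixed, answer according to its feature.
2. If $\nu$ is free and $j$ is inadmissible or lies in $D_\nu$, answer 0.
3. Otherwise, if $|D_\nu|=\tau_\nu-1$, answer 1 and fix $\nu$ to $j$. If not, answer 0 and add $j$ to $D_\nu$.

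The path to a leaf determines the fixed nodes and their values $\tau_\nu$. A given leaf with at least $k$ fixed nodes is therefore reached with probability at most $\Phi^{-k}$. Since $S<\Phi^k$, some reachable leaf has fewer than $k$ fixed nodes. Choose one.

At this leaf, $|D_\nu|<\Phi$ for all $\nu$, and the fixed features agree with all commitments. The leaf is reached by every canonical tree that uses the fixed features and, at each free $\nu$, an admissible feature outside $D_\nu$.

**Step 2: Isolating one chain.** If every path from the root to level $d$ contains at least $e$ fixed nodes, there are at least $2^e-1$ fixed nodes. This follows by induction on the depth: the two subtrees give at least $1+2(2^{e-1}-1)$ if the root is fixed, and at least $2(2^e-1)$ otherwise.

Hence some path has at most $d-r-1$ fixed nodes, and so at least $n$ free ones. Design A thus contains a chain $C^*$ whose nodes are all free. Give arbitrary commitments to all uncommitted chains other than $C^*$.

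For fixed $\nu$, let $f_\nu$ be its feature. For free $\nu\notin C^*$, choose $f_\nu\notin D_\nu$ agreeing with all commitments. For $\nu\in C^*$, let $E_\nu$ consist of the first $L'$ features of $\mathcal F_\nu\setminus D_\nu$ that agree with all commitments. These choices are possible because $\omega$ is balanced.

Every completion with $f_\nu\in E_\nu$ for $\nu\in C^*$ reaches the chosen leaf. All committed chains contribute zero to $\Lambda_\omega$, so
$$\Lambda_\omega(f)=\Big(\sum_{\nu\in C^*}\omega_{f_\nu,C^*}-1\Big)^2.\tag{EC.3}$$

**Step 3: Removing the dependence on $\omega$.** The *record* of $\omega$ lists $C^*$, the commitments, the features $(f_\nu)_{\nu\notin C^*}$, and the sets $(D_\nu)_{\nu\in C^*}$. There are at most $q\,n^qL^{2^d}2^{n\mathsf h(\theta)L}$ records. By the choice of $\theta$, for large $F$ one record is shared by a set of markings of density at least $2^{-L'/10}$.

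By averaging, we can fix all bits belonging to chains other than $C^*$ while retaining this conditional density. These bits and the record determine the sets $E_\nu$. Averaging again, fix the bits of $C^*$ outside $E^*=\bigcup_{\nu\in C^*}E_\nu$. We obtain a family $B_0\subseteq\{0,1\}^{E^*}$ of density at least $2^{-L'/10}$.

A family *shatters* a set if its restrictions to that set realize every bit pattern. A family $B_0$ shatters at least $|B_0|$ sets (Pajor 1985). By Hoeffding's inequality, the fraction of subsets of $E^*$ that meet some $E_\nu$ in fewer than $L'/4$ elements is at most $ne^{-L'/8}$. For large $F$, this is less than $2^{-L'/10}$. So $B_0$ shatters a set $E$ with $|E\cap E_\nu|\ge L'/4$ for all $\nu\in C^*$.

**Step 4: Contradiction.** Let $A=\prod_{\nu\in C^*}(E\cap E_\nu)$, which is $(L'/4)$-spread. Let $B=\{0,1\}^E$, representing each pattern by one marking in $B_0$. Property (∗) applies.

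Use Lemma EC.3 with $V=C^*$ partitioned into singletons, $t=0$, and $\delta=1/(20n^2)$. By (EC.2) and (EC.3), we may take $\alpha=1$, $\beta=1/(20n)$, and $\Gamma=n^2$. Here $\rho=O(\log F)$ and $L'=\Omega(F)$. The condition $(L'/(8\rho))^n>20n^2(M+1)$ therefore holds when $c$ is small and $F$ is large. The lemma gives $1\le9/20+8/20$, a contradiction. ∎

## EC.5. Proof of Theorem 2

Let $V$ be the set of $m=nR\le2^d$ nodes on the chains. Fix the features at all other nodes, so that canonical trees are indexed by $\mathcal A=\prod_{v\in V}\mathcal F_v$. A marking now has one bit per feature in these blocks. Put
$$\Phi=F^{1/(10n)},\qquad\kappa=10n^2,\qquad s=\frac R{8000n^5}.$$
Then $S=F^s$ and $3\eta/\gamma=R/(40n)$. Moreover, $\Phi\ge2^{C_0d/20}$ and $\Phi^\kappa=F^n\ge2M$. Suppose that the easy markings have density greater than $2^{-\Phi}$.

**Step 1: A large set of trees with a short description.** Disjoint copies of a small obstruction are a standard source of large search trees for a fixed formulation (Basu et al. 2020). To handle arbitrary tests, we discard rare answers, as in decision-list lifting (Göös et al. 2019), and charge the other answers to the sizes of subtrees.

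For an easy $\omega$, walk down its certificate while maintaining a set $A$, initially $\mathcal A$, all of whose members reach the current position. Repeat the following operations.

1. *Clean.* While some pool test is nonconstant on $A$ and takes one value on less than a fraction $1/(2M)$ of $A$, delete those points. Always use the first such test.
2. *Skip.* Follow tests that are constant on $A$. Stop upon reaching a leaf.
3. *Move.* Let $q_0$ and $q_1$ be the shares of the current subtree's leaves that lie below its two children. If some $q_a<1/\Phi$, choose answer $a$. Otherwise, choose an answer $a$ given by at least a fraction $q_a$ of $A$; one exists because $q_0+q_1=1$. Restrict $A$, descend, and record the test and the answer.

The final set $A$ is determined by the record, since cleaning depends only on $A$ and skipping does not change it.

The product of the chosen shares $q_a$ over all moves is at least $1/S$, and each is at most $1-1/\Phi$. So there are at most $\Phi\ln S$ moves, and at most $(2M+1)^{\Phi\ln S}$ possible records.

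Each move keeps at least a fraction $q_a^\kappa$ of $A$. In the first case, cleaning guarantees a fraction $1/(2M)\ge\Phi^{-\kappa}>q_a^\kappa$. In the second, we keep at least $q_a$. Each test triggers cleaning at most once in the whole walk, because it is constant afterward. All cleaning steps together thus retain a factor of at least $(1-1/(2M))^M\ge1/2$.

Taking the most frequent record, we obtain sets $A$ and $B$ satisfying (∗). Here $|A|\ge L^m/(2S^\kappa)$, and $B$ has density at least $2^{-t}$ with
$$t=\Phi+\Phi(\ln S)\log(2M+1).$$

**Step 2: Few chains are affected.** Apply Lemma EC.1 to $A$ with parameter $\rho_1=L/\Phi$, obtaining $I$ and $a$. Then
$$(\Phi/L)^{|I|}\le\mathbb P_A(f_I=a)\le2S^\kappa L^{-|I|}.$$
Since $S^\kappa=\Phi^{100n^3s}$ and $\Phi\ge4$, we get $|I|\le\frac12+100n^3s$. As $|I|$ is an integer, it follows that
$$|I|\le200n^3s=\frac R{40n^2}.$$
Replace $A$ by $\{f\in A:f_I=a\}$, which is $\rho_1$-spread on $V'=V\setminus I$. Let $V_i\subseteq V'$ collect the nodes that occupy position $i$ in their chain.

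If $\omega_f=0$ on $V'$, every chain disjoint from $I$ contributes one to $\Lambda_\omega(f)$. If $\omega_f=\mathbb 1_{V_i}$ on $V'$, those chains contribute zero. In the latter case, a chain with $e\ge1$ nodes in $I$ has at most $e+1$ ones, and contributes at most $e^2\le ne$. By (EC.2), the bounds on $G$ in Lemma EC.3 hold with
$$\alpha=R-|I|\ge\frac{159}{160}R,\qquad\beta=n|I|+\frac R{40n}\le\frac R{20n},\qquad\Gamma=n^2R.$$

**Step 3: Contradiction.** Take $\delta=1/(20n^2)$. We have $|V'|\le2^d$, $\ln S\le2^d\log F$, $\log(2M+1)\le n\log F$, and $\log F=10n\log\Phi$. The parameter $\rho$ in Lemma EC.3 is therefore $O(8^dn^3\Phi\log^2\Phi)$, with an absolute implied constant.

Since $n\le d$ and $\Phi\ge2^{C_0d/20}$, a large absolute $C_0$ ensures that $\rho\le\Phi^2$, $\Phi\ge2^{d+2}$, and $F^{1/10}>40n^2$. Using $L\ge F/2^{d+1}$, we find
$$\Big(\frac{\rho_1}{2\rho}\Big)^n\ge\Big(\frac F{\Phi^4}\Big)^n=F^{n-2/5}>40n^2F^{n-1/2}\ge\frac{M+1}\delta.$$
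Lemma EC.3 now gives $\frac{159}{160}R\le\frac9{20}R+\frac8{20}R$, a contradiction. ∎
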